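\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\diag}{diag}
\newcommand{\err}{\mathrm{err}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}

\title{Euclidean length estimation beyond Johnson-Lindenstrauss:\\
short proofs and a correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Johnson-Lindenstrauss projections estimate the squared row lengths of a matrix with a number of matrix-vector queries proportional to $\epsilon^{-2}$. Sobczyk and Luisier proposed an adaptive estimator and stated two improved guarantees for it, one element-wise and one in the Frobenius norm. We prove the Frobenius norm theorem at full strength from a one-line trace inequality and a variance calculation, with no low-rank approximation theory. The element-wise theorem cannot be proved as stated, because both of its bounds fail on a diagonal matrix. We give a short proof of a corrected theorem under the same hypotheses, together with a lower bound that matches it row by row, up to constants in the error and the sketch size and a logarithmic factor. All proofs are elementary and self-contained.
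\end{abstract}

\section{Introduction}
By the Johnson-Lindenstrauss (JL) lemma \cite{JL}, a random projection on $O(\log n/\epsilon^2)$ dimensions preserves the squared lengths of $n$ vectors within a factor $1\pm\epsilon$. When these vectors are the rows $a_1^\top,\dots,a_n^\top$ of a matrix $A$ that is accessible only through products $Ax$ and $A^\top y$, each dimension costs one query. To save queries, Sobczyk and Luisier \cite{SL} adapted the Hutch++ trace estimator \cite{Hutchpp}. Their method, recalled in Algorithm~\ref{alg}, measures each row exactly on a sketched subspace and applies a JL projection only to the remainder.\footnote{The pseudocode of \cite{SL} has $l=m$ and omits the factor $1/l$. We include both $l$ and this factor, as the analysis there does.}

\begin{algorithm}[htb]
\caption{The adaptive length estimator of \cite{SL}}
\label{alg}
\begin{algorithmic}[1]
\Require $A\in\mathbb{R}^{n\times d}$ with $n\ge d$, and positive integers $l\le m<d$.
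\State Draw independent Gaussian matrices $S\in\mathbb{R}^{d\times m}$ and $G\in\mathbb{R}^{d\times l}$.
\State Find an orthonormal basis $Q$ of $\range(A^\top AS)$, and let $R=I-QQ^\top$.
\State \Return $\tilde x_i=\|e_i^\top AQ\|^2+\frac1l\|e_i^\top ARG\|^2$ for $i\in[n]$. \Comment{$3m+l$ queries in total}
\end{algorithmic}
\end{algorithm}

Write $\err_i=|\tilde x_i-\|a_i\|^2|$ and $\tilde X=\sum_i\tilde x_i$. Let $A_k$ be a rank-$k$ truncated SVD of $A$, and let $\bar A_k=A-A_k$. Two main theorems are stated in \cite{SL}.\footnote{We quote the arXiv text. The NeurIPS proceedings also host errata versions, which we have not checked in full. Our assertions concern \eqref{eq:claim} and \eqref{eq:frob} as displayed here.} The element-wise theorem asserts that if $m\ge l\gtrsim\log(n/\delta)$ and $m\gtrsim k+\log(1/\delta)$, then with probability at least $1-3\delta$, for all $i$,
\begin{equation}
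\err_i\le C\sqrt{\tfrac{\log(n/\delta)}{l}}\,\|e_i^\top\bar A_k\|\,\|a_i\|
\le C\sqrt{\tfrac{\log(n/\delta)}{lk}}\,\|A_k\|_F\,\|a_i\|.
\label{eq:claim}
\end{equation}
The Frobenius norm theorem asserts that if $l\gtrsim\log(1/\delta)$ and $m\gtrsim k/\delta+\log(1/\delta)$, then with probability at least $1-\delta$,
\begin{equation}
\bigl|\tilde X-\|A\|_F^2\bigr|\le C\sqrt{\tfrac{\log(1/\delta)}{lk}}\,\|A\|_F^2.
\label{eq:frob}
\end{equation}
For fixed $\delta$, this gives relative error $\epsilon$ with $O(1/\epsilon)$ queries.

Statement \eqref{eq:claim} is false. For $A=\diag(2,1,\dots,1)$ we have $e_1^\top\bar A_k=0$, so \eqref{eq:claim} would make $\tilde x_1$ exact. However, $e_1$ lies in the sketched subspace only if it lies in $\range(S)$, which has probability zero. Hence $\err_1>0$ almost surely. We therefore prove \eqref{eq:frob} as it stands, and \eqref{eq:claim} only after a correction.

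\paragraph{Notation.}
Unmarked norms are 2-norms, logarithms are natural, $\delta\in(0,1/2)$, and $\gtrsim$ hides a sufficiently large absolute constant. A Gaussian matrix has independent $\mathcal N(0,1)$ entries. The thin SVD of $A$ is $U\Sigma V^\top$, with singular values $\sigma_1\ge\dots\ge\sigma_d$ and right singular vectors $v_1,\dots,v_d$. The rank-$k$ leverage scores $\theta_i=\sum_{j\le k}U_{i,j}^2$ sum to $k$. We set $B=A^\top A$, so that the orthogonal projector $R$ satisfies
\begin{equation}
RBS=0.
\label{eq:kernel}
\end{equation}

\paragraph{Where Gaussians are needed.}
The element-wise proof uses rotation invariance. The proof of \eqref{eq:frob} uses only the mean and an upper bound on the variance of a quadratic form, so it also applies to random sign matrices.

\paragraph{Contributions.}
The results, compared with those of \cite{SL} in Table~\ref{tab}, are as follows.
\begin{enumerate}
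\item Theorem~\ref{thm:rows} corrects \eqref{eq:claim}. The first bound needs one additional term, and the second becomes true when $\|A_k\|_F$ is replaced by $\|\bar A_k\|_F$. The proof applies \eqref{eq:kernel} to one vector per row and compares two scalar random variables. It uses no subspace embedding.
\item Theorem~\ref{thm:frob} proves \eqref{eq:frob}, and removes both the logarithm and the condition on $l$. Its proof does not use the SVD of $A$ or the element-wise analysis.
\item Proposition~\ref{prop:false} refutes both bounds on $\err_i$ in \eqref{eq:claim}, for every choice of constants. Proposition~\ref{prop:lower} shows that the general form of Theorem~\ref{thm:rows} is essentially the best true statement about this algorithm.
\end{enumerate}

\begin{table}[htb]
\centering
\caption{Error bounds for Algorithm~\ref{alg}, up to constants, with $\epsilon\approx\sqrt{\log(n/\delta)/l}$.}
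\label{tab}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{llll}
\toprule
 & Stated in \cite{SL} & Proved here & ref.\\
\midrule
Row $i$ & $\epsilon\|a_i\|\|e_i^\top\bar A_k\|$ (false) & $\epsilon\bigl(\|e_i^\top\bar A_k\|^2+\theta_i\|\bar A_k\|_F^2/m\bigr)$ & Thm.~\ref{thm:rows}\\
Row $i$ & $\epsilon\|a_i\|\|A_k\|_F/\sqrt k$ (false) & $\epsilon\|a_i\|\|\bar A_k\|_F/\sqrt k$ & Eq.~\eqref{eq:product}\\
Total & $\sqrt{\log(1/\delta)}\,\|A\|_F^2/\sqrt{lk}$ & $\|A\|_F^2/\sqrt{lk}$ & Thm.~\ref{thm:frob}\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Related work.}
The sum $\tilde X$ is the Hutch++ estimate of $\tr B$, and \cite{SL} derives \eqref{eq:frob} from the analysis of Meyer, Musco, Musco, and Woodruff \cite{Hutchpp}. The shortest earlier proof that we know is the variance analysis in \cite[Section~5]{Hutchpp}; see also the survey \cite[Theorem~8.3]{EKN}. It has three ingredients: the variance of a Gaussian quadratic form, the randomized SVD bound of Halko, Martinsson, and Tropp \cite[Theorem~10.5]{HMT}, and a comparison of $\|B-B_k\|_F$ with $\tr B$. The second ingredient in turn needs a perturbation bound for projectors and the mean of an inverse Wishart matrix. Lemma~\ref{lem:trace} and a second use of the variance formula replace the last two ingredients, at the cost of a factor of about two in the variance.

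The work closest to this argument is that of Chen, Halikias, Musco, and Persson \cite{Sharp}. They showed that approximate matrix multiplication already gives the $O(1/\epsilon)$ rate for a different, non-adaptive estimator, Hutch\#. Our variance calculation is the same as theirs, and Lemma~\ref{lem:trace} is the step that makes it apply to Algorithm~\ref{alg}. The idea of bounding a projection error by a matrix multiplication error is older; see Drineas, Kannan, and Mahoney \cite{DKM}.

For the element-wise bound, the test vector in Lemma~\ref{lem:projection} is a one-vector form of the pseudoinverse construction of \cite{HMT}, which \cite{SL} also uses. Its chi-square law is a classical fact about Wishart matrices \cite{Muirhead}. The norm in that lemma is a truncated form of the ridge expression found by Derezi\'nski, Liang, Liao, and Mahoney \cite{DLLM} for $\E R$ under a stable rank assumption. We need no such assumption, but we give up their sharp constants. Wang and Townsend \cite{WT} study the related error for an entire singular subspace.

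\paragraph{Outline.}
Section~\ref{sec:prelim} collects the elementary estimates. Section~\ref{sec:analysis} proves the two theorems, followed by the counterexample and the lower bound. Section~\ref{sec:apps} notes the consequences for the applications in \cite{SL}, and Section~\ref{sec:conclusion} concludes.

\section{Preliminaries}
\label{sec:prelim}

\subsection{Gaussian quadratic forms}
Let $g,g_1,g_2,\dots$ be independent standard normal variables, and recall that $\E e^{sg^2}=(1-2s)^{-1/2}$ for $s<1/2$. For weights $w_j\in[0,1]$, Bernoulli's inequality $(1-2s)^{w_j}\le1-2sw_j$ gives
\begin{equation}
\E\exp\Bigl(s\sum_jw_jg_j^2\Bigr)\le(1-2s)^{-\frac12\sum_jw_j}\qquad\text{for all }s<1/2.
\label{eq:mgf}
\end{equation}
The next lemma is standard; cf.\ \cite{AT,LM}.

\begin{lemma}
\label{lem:quadratic}
Let $F\in\mathbb{R}^{d\times d}$ be symmetric, let $G\in\mathbb{R}^{d\times l}$ be Gaussian, and set $Z(F)=\frac1l\tr(G^\top FG)-\tr F$. Then $\E Z(F)=0$, and for $\epsilon\in(0,1]$,
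\[
\E Z(F)^2=\tfrac2l\|F\|_F^2,
\qquad
\Prob\bigl[|Z(F)|>\epsilon\|F\|_F\bigr]\le2e^{-l\epsilon^2/8}.
\]
\end{lemma}
\begin{proof}
We may assume that the eigenvalues of $F$ satisfy $\sum_j\lambda_j^2=1$. In an eigenbasis, $lZ(F)$ is a sum of $l$ independent copies of $\sum_j\lambda_j(g_j^2-1)$, which gives both moments. For $|s|\le1/4$ we have $\log\E e^{s(g^2-1)}=\sum_{r\ge2}(2s)^r/(2r)\le2s^2$. Thus $\E e^{\pm\epsilon lZ(F)/4}\le e^{l\epsilon^2/8}$, and Markov's inequality gives the tail bound.
\end{proof}

\subsection{Basic inequalities}
For a threshold $\mu>0$, define weights, an effective dimension, and a norm by
\[
w_j=\min\{1,\sigma_j^4/\mu^2\},
\qquad
N(\mu)=\sum_jw_j,
\qquad
\|a\|_\mu^2=\sum_j\frac{(v_j^\top a)^2}{\max\{1,\sigma_j^4/\mu^2\}}.
\]
This norm discounts the directions with $\sigma_j^2>\mu$ and leaves the others unchanged.

\begin{lemma}
\label{lem:threshold}
Let $m\ge4k$ and $\mu=4\|\bar A_k\|_F^2/m>0$. Then $N(\mu)\le m/2$, and for every $i$,
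\[
\|a_i\|_\mu^2\le\min\bigl\{\|e_i^\top\bar A_k\|^2+\mu\theta_i,\ \mu\bigr\}.
\]
\end{lemma}
\begin{proof}
Since $w_j\le\min\{1,\sigma_j^2/\mu\}$, we have $N(\mu)\le k+\|\bar A_k\|_F^2/\mu\le m/2$. Since $v_j^\top a_i=\sigma_jU_{i,j}$, we have $\|a_i\|_\mu^2\le\sum_jU_{i,j}^2\min\{\sigma_j^2,\mu\}$. For the first bound, replace this minimum by $\mu$ for $j\le k$ and by $\sigma_j^2$ for $j>k$. For the second, use $\sum_jU_{i,j}^2\le1$.
\end{proof}

\section{Analysis of Algorithm \ref{alg}}
\label{sec:analysis}
Because $\|a_i\|^2=\|Q^\top a_i\|^2+\|Ra_i\|^2$, the errors of the algorithm are
\begin{equation}
\tilde x_i-\|a_i\|^2=Z(Ra_ia_i^\top R),
\qquad
\tilde X-\|A\|_F^2=Z(RBR).
\label{eq:errors}
\end{equation}
The matrix $G$ is independent of $R$, so Lemma~\ref{lem:quadratic} applies conditionally on $S$. It remains to bound $\|Ra_ia_i^\top R\|_F=\|Ra_i\|^2$ and $\|RBR\|_F$.

\subsection{Projecting a vector on the sketched subspace}

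\begin{lemma}
\label{lem:projection}
If $N(\mu)\le m/2$, then each fixed $a\in\mathbb{R}^d$ satisfies $\|Ra\|^2\le7\|a\|_\mu^2$ with probability at least $1-2^{-m/2}$.
\end{lemma}
\begin{proof}
Let $p\le m/2$ be the number of indices with $\sigma_j^2>\mu$, and let $H$ be the span of $v_1,\dots,v_p$. Write $a=Bx+b$ with $x\in H$ and $b\perp H$, so that $\|a\|_\mu^2=\mu^2\|x\|^2+\|b\|^2$. If $x=0$ there is nothing to prove. Otherwise, extend $u_1=x/\|x\|$ to an orthonormal basis $u_1,\dots,u_p$ of $H$.

The vectors $S^\top u_j$ for $j\le p$ and $S^\top v_j$ for $j>p$ are independent standard Gaussians in $\mathbb{R}^m$. Let $\rho z$, with $\rho>0$ and $\|z\|=1$, be the component of $S^\top u_1$ orthogonal to $S^\top u_2,\dots,S^\top u_p$. Then $\rho^2\sim\chi^2_{m-p+1}$ and
\[
Sz=\rho u_1+\sum_{j>p}g_jv_j,
\]
where the $g_j=z^\top S^\top v_j$ are standard normal and independent of each other and of $\rho$. Multiplying by $RB$ annihilates the left side, by \eqref{eq:kernel}. Therefore
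\[
\rho^2\|RBu_1\|^2\le\sum_{j>p}\sigma_j^4g_j^2=\mu^2Y,
\qquad\text{where }Y=\sum_{j>p}w_jg_j^2.
\]
The weights in $Y$ sum to at most $m/2-p$. By Markov's inequality and \eqref{eq:mgf},
\[
\Prob[Y>6\rho^2]\le\E e^{Y/4}\;\E e^{-3\rho^2/2}\le2^{m/4-p/2}\,2^{-(m-p+1)}\le2^{-m/2}.
\]
Outside this event, $\|Ra\|\le\sqrt6\,\mu\|x\|+\|b\|\le\sqrt7\,\|a\|_\mu$ by Cauchy-Schwarz.
\end{proof}

The corrected element-wise theorem now follows by a union bound.

\begin{theorem}
\label{thm:rows}
Let $m\ge l\ge8\log(2n/\delta)$ and $\epsilon=\sqrt{8\log(2n/\delta)/l}$. If $N(\mu)\le m/2$, then with probability at least $1-2\delta$, for all $i\in[n]$,
\begin{equation}
\err_i\le\epsilon\min\bigl\{\|a_i\|^2,\ 7\|a_i\|_\mu^2\bigr\}.
\label{eq:general}
\end{equation}
In particular, if $m\ge4k$, then with the same probability, for all $i\in[n]$,
\begin{equation}
\err_i\le\epsilon\min\Bigl\{\|a_i\|^2,\quad
7\|e_i^\top\bar A_k\|^2+\tfrac{28\theta_i}{m}\|\bar A_k\|_F^2,\quad
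\tfrac{28}{m}\|\bar A_k\|_F^2\Bigr\}.
\label{eq:explicit}
\end{equation}
\end{theorem}
\begin{proof}
By \eqref{eq:errors} and Lemma~\ref{lem:quadratic}, all rows satisfy $\err_i\le\epsilon\|Ra_i\|^2$, except with probability $2ne^{-l\epsilon^2/8}=\delta$. By Lemma~\ref{lem:projection}, all rows satisfy $\|Ra_i\|^2\le7\|a_i\|_\mu^2$, except with probability $n2^{-m/2}\le\delta$. Together with $\|Ra_i\|\le\|a_i\|$, this proves \eqref{eq:general}. If $\bar A_k\ne0$, then \eqref{eq:explicit} follows from Lemma~\ref{lem:threshold}. If $\bar A_k=0$, then $\range(BS)=\range(B)$ almost surely, and all errors vanish.
\end{proof}

\paragraph{Discussion.}
Taking the geometric mean of the first term of \eqref{eq:explicit} with each of the others puts the result in the shape of \eqref{eq:claim}:
\begin{equation}
\err_i\le\sqrt7\,\epsilon\Bigl(\|e_i^\top\bar A_k\|+2\sqrt{\tfrac{\theta_i}{m}}\,\|\bar A_k\|_F\Bigr)\|a_i\|,
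\qquad
\err_i\le\sqrt{\tfrac7k}\,\epsilon\,\|\bar A_k\|_F\|a_i\|.
\label{eq:product}
\end{equation}
Thus \eqref{eq:claim} does hold for every row with $\|e_i^\top\bar A_k\|^2\ge\theta_i\|\bar A_k\|_F^2/m$. It also holds, for every matrix, after summation over the rows: since $\sum_i\theta_i=k$, \eqref{eq:explicit} gives $\sum_i\err_i\le14\epsilon\sum_i\|e_i^\top\bar A_k\|^2$.

The bound is never worse than the JL bound $\epsilon\|a_i\|^2$, and it improves with spectral decay. Take $l=m=4k$. If $\sigma_j\le\sigma_1j^{-\alpha}$ for a fixed $\alpha>1/2$, then every error is $O(\sigma_1^2\sqrt{\log(n/\delta)}\,m^{-2\alpha-1/2})$. If the singular values decay exponentially, so do the errors as $m$ grows.

\subsection{Frobenius norm bounds}
The residual is orthogonal to a sample covariance matrix, and this alone bounds its size.

\begin{lemma}
\label{lem:trace}
Let $K=AA^\top$ and $\hat K=\frac1mASS^\top A^\top$. For every $S$, it holds that $\|RBR\|_F\le\|K-\hat K\|_F$.
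\end{lemma}
\begin{proof}
The matrices $M=ARA^\top$ and $RBR$ are the two Gram matrices of $AR$, so their Frobenius norms agree. Both $M$ and $K-M$ are positive semidefinite, and $M\hat K=0$ by \eqref{eq:kernel}. Hence
\[
\|M\|_F^2\le\tr(MK)=\tr\bigl(M(K-\hat K)\bigr)\le\|M\|_F\|K-\hat K\|_F.\qedhere
\]
\end{proof}

\begin{theorem}
\label{thm:frob}
For all $l$ and $m$, it holds that $\E(\tilde X-\|A\|_F^2)^2\le\frac4{lm}\|A\|_F^4$. Consequently, if $m\ge k/\delta$, then with probability at least $1-\delta$,
\[
\bigl|\tilde X-\|A\|_F^2\bigr|\le\frac2{\sqrt{lk}}\,\|A\|_F^2.
\]
In particular, \eqref{eq:frob} holds with $C=3$, and $l=k\ge2/\epsilon$ gives relative error at most $\epsilon$.
\end{theorem}
\begin{proof}
The matrix $\hat K$ is the average of $m$ independent copies of $yy^\top$, where $y$ is a column of $AS$ and $\E yy^\top=K$. Lemma~\ref{lem:quadratic}, with $F=B$ and one column, gives $\E\|y\|^4=\|A\|_F^4+2\|K\|_F^2$. By \eqref{eq:errors} and Lemmas~\ref{lem:quadratic} and~\ref{lem:trace},
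\[
\E\bigl(\tilde X-\|A\|_F^2\bigr)^2
\le\frac2l\,\E\|K-\hat K\|_F^2
=\frac2{lm}\bigl(\E\|y\|^4-\|K\|_F^2\bigr)
\le\frac4{lm}\|A\|_F^4,
\]
where the last step uses $\|K\|_F\le\|A\|_F^2$. Chebyshev's inequality gives the probability bound, and \eqref{eq:frob} follows since $3\sqrt{\log(1/\delta)}>2$.
\end{proof}

This completes the proof of \eqref{eq:frob}. With Lemma~\ref{lem:projection}, one can also relax its hypothesis to $m\gtrsim k+\log(1/\delta)$, the condition in \cite{Hutchpp}, and replace $A$ by its tail.

\begin{corollary}
If $m\ge4k$ and $m\ge l\ge8\log(4/\delta)$, then with probability at least $1-\delta$,
\[
\bigl|\tilde X-\|A\|_F^2\bigr|\le11\sqrt{\tfrac{\log(4/\delta)}{lk}}\,\|\bar A_k\|_F^2.
\]
\end{corollary}
\begin{proof}
As before, assume $\bar A_k\ne0$ and take $\mu$ from Lemma~\ref{lem:threshold}. Apply Lemma~\ref{lem:projection} to the at most $m/2$ vectors $v_j$ with $\sigma_j^2>\mu$; for the other $v_j$ its conclusion always holds. Since $m\ge16$, the failure probability is at most $\frac m22^{-m/2}\le\frac122^{-m/4}\le\delta/2$. On success,
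\[
\|RBR\|_F^2\le\|RB\|_F^2=\sum_j\sigma_j^4\|Rv_j\|^2\le7\mu^2N(\mu)\le\tfrac{14}{k}\|\bar A_k\|_F^4.
\]
Now use \eqref{eq:errors} and Lemma~\ref{lem:quadratic} with $\epsilon=\sqrt{8\log(4/\delta)/l}$.
\end{proof}

\subsection{Limitations of element-wise bounds}
Nothing above depends on this subsection, which explains why the correction is necessary. The argument for \eqref{eq:claim} in \cite{SL} uses the identity $\|a^\top(I-\Pi)\|^2=a^\top(I-\Pi)a$ for an oblique projector $\Pi$. That identity holds for all $a$ only when $\Pi$ is symmetric. No other argument can replace it, even for the weaker of the two bounds.

\begin{proposition}
\label{prop:false}
Let $A=\diag(\sqrt k,1,\dots,1)\in\mathbb{R}^{d\times d}$ with $2\le k<d$, and fix any $C$ and $\delta$.
\begin{enumerate}
\item[(i)] For all $l\le m<d$, $\err_1$ exceeds the middle term of \eqref{eq:claim} almost surely.
\item[(ii)] For $l=m=k^2$ and $d=k^5$, $\err_1$ exceeds the last term of \eqref{eq:claim} with probability tending to one as $k\to\infty$.
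\end{enumerate}
For large $k$, the parameters in (ii) meet the hypotheses of \eqref{eq:claim}, whatever their constants.
\end{proposition}
\begin{proof}
By \eqref{eq:errors}, $\err_1=k\|Re_1\|^2\,|\xi/l-1|$, where $\xi\sim\chi_l^2$ is independent of $S$.

(i) The middle term is zero because $e_1^\top\bar A_k=0$. Since $B^{-1}e_1=e_1/k$, we have $Re_1=0$ only if $e_1\in\range(S)$, which has probability zero.

(ii) Since $e_1^\top B=ke_1^\top$ and $\|By\|\ge\|y\|$ for all $y$,
\[
\|Q^\top e_1\|^2=\max_{z\ne0}\frac{(e_1^\top BSz)^2}{\|BSz\|^2}\le k^2\max_{z\ne0}\frac{(e_1^\top Sz)^2}{\|Sz\|^2}.
\]
The last maximum is the squared length of the projection of $e_1$ on $\range(S)$. By symmetry, its mean is $m/d=k^{-3}$. Hence $\|Re_1\|\to1$ in probability, and by the central limit theorem $\frac{\sqrt l}{k}\err_1$ converges in distribution to $\sqrt2\,|g|$, with $g$ standard normal. On the other hand, $\|A_k\|_F^2=2k-1$ and $\|a_1\|^2=k$. The last term of \eqref{eq:claim}, multiplied by $\frac{\sqrt l}{k}$, is therefore at most $C\sqrt{2\log(k^5/\delta)/k}$, which tends to zero.
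\end{proof}

The norm $\|\cdot\|_\mu$ also bounds the residual from below. The proof uses rank-one updates of the projector, as in \cite{DLLM}.

\begin{proposition}
\label{prop:lower}
If $N(\mu)\ge7m$, then each fixed $a\in\mathbb{R}^d$ satisfies $\|Ra\|^2\ge\frac12\|a\|_\mu^2$ with probability at least $1/2$.
\end{proposition}
\begin{proof}
Let $D=\sum_jv_jv_j^\top/\max\{1,\sigma_j^2/\mu\}$, so that $\|Da\|=\|a\|_\mu$ and $\|D\|\le1$. If $P$ is the orthogonal projector on $\range(DBS)$, then
\[
\|Ra\|^2=\min_z\|a-BSz\|^2\ge\min_z\|Da-DBSz\|^2=\|Da\|^2-\|PDa\|^2.
\]
By Markov's inequality, it suffices to show that $\|\E P\|\le1/4$.

The columns of $DBS/\mu$ are independent centered Gaussians whose covariance has eigenvalues $w_j\in[0,1]$. Gram-Schmidt applied to them gives $P=\sum_{t\le m}q_tq_t^\top$. Condition on the first $t-1$ columns. Then $q_t$ is a normalized centered Gaussian, and its covariance before normalization has eigenvalues $\gamma_j\in[0,1]$ with sum at least $7m-(t-1)\ge6m+1$. In the corresponding eigenbasis, the conditional mean of $q_tq_t^\top$ is diagonal by sign symmetry. Using $1/x=\int_0^\infty e^{-sx}ds$ and \eqref{eq:mgf}, its $i$-th entry is
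\[
\E\frac{\gamma_ig_i^2}{\sum_j\gamma_jg_j^2}
\le\E\frac1{\sum_{j\ne i}\gamma_jg_j^2}
\le\int_0^\infty(1+2s)^{-3m}\,ds
=\frac1{6m-2}\le\frac1{4m}.
\]
Summing over $t$ gives $\|\E P\|\le1/4$.
\end{proof}

Suppose that $\rank A>14m$, and choose $\mu$ with $N(\mu)=7m$, which is possible by continuity. With $14m$ columns in $S$, Theorem~\ref{thm:rows} gives $\err_i=O(\sqrt{\log(n/\delta)/l}\,\|a_i\|_\mu^2)$. With $m$ columns, Proposition~\ref{prop:lower} gives $\err_i=\Omega(\|a_i\|_\mu^2/\sqrt l)$ with constant probability, since $\err_i=\|Ra_i\|^2|\xi/l-1|$ for an independent $\xi\sim\chi_l^2$. In this sense, \eqref{eq:general} is sharp for every row of every such matrix.

\section{Euclidean distances and leverage scores}
\label{sec:apps}
The distance estimator of \cite{SL} is Algorithm~\ref{alg} applied to the matrix whose rows are the required differences $a_i^\top-a_j^\top$. Theorem~\ref{thm:frob} proves its Frobenius norm guarantee. Its element-wise guarantee was deduced from \eqref{eq:claim}, and should be replaced by \eqref{eq:explicit} for that matrix.

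The leverage score estimator applies Algorithm~\ref{alg} to an approximately orthonormal basis of $\range(A)$. From Algorithm~\ref{alg}, its analysis needs only \eqref{eq:frob} and the relative bound $\err_i\le\epsilon\|a_i\|^2$. Both are proved above, so the counterexample does not affect it.

\section{Conclusion}
\label{sec:conclusion}
Both guarantees for Algorithm~\ref{alg} come from the identity $RBS=0$. Used inside a trace, it reduces the Frobenius norm theorem of \cite{SL} to the variance of a sample mean. Applied to one vector, it gives an essentially sharp element-wise bound in place of the false statement \eqref{eq:claim}. The second argument relies on rotation invariance, and we leave open whether an equally short one exists for sign matrices or sparse sketches.

\begin{thebibliography}{99}

\bibitem{AT}
H.~Avron and S.~Toledo.
Randomized algorithms for estimating the trace of an implicit symmetric positive semi-definite matrix.
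\emph{Journal of the ACM}, 58(2), Article 8, 2011.

\bibitem{Sharp}
T.~Chen, D.~Halikias, C.~Musco, and D.~Persson.
Hutch\#: Optimal non-adaptive Frobenius norm estimation.
arXiv:2609.28472, 2026.

\bibitem{DLLM}
M.~Derezi\'nski, F.~Liang, Z.~Liao, and M.~W. Mahoney.
Precise expressions for random projections: Low-rank approximation and randomized Newton.
In \emph{NeurIPS}, 2020. arXiv:2006.10653.

\bibitem{DKM}
P.~Drineas, R.~Kannan, and M.~W. Mahoney.
Fast Monte Carlo algorithms for matrices II: Computing a low-rank approximation to a matrix.
\emph{SIAM Journal on Computing}, 36(1):158--183, 2006.

\bibitem{EKN}
E.~N.~W. Epperly, D.~Kressner, and Y.~Nakatsukasa.
Randomized algorithms in numerical linear algebra for scientific computing.
arXiv:2610.38157, 2026.

\bibitem{HMT}
N.~Halko, P.-G. Martinsson, and J.~A. Tropp.
Finding structure with randomness: Probabilistic algorithms for constructing approximate matrix decompositions.
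\emph{SIAM Review}, 53(2):217--288, 2011.

\bibitem{JL}
W.~B. Johnson and J.~Lindenstrauss.
Extensions of Lipschitz mappings into a Hilbert space.
\emph{Contemporary Mathematics}, 26:189--206, 1984.

\bibitem{LM}
B.~Laurent and P.~Massart.
Adaptive estimation of a quadratic functional by model selection.
\emph{Annals of Statistics}, 28(5):1302--1338, 2000.

\bibitem{Hutchpp}
R.~A. Meyer, C.~Musco, C.~Musco, and D.~P. Woodruff.
Hutch++: Optimal stochastic trace estimation.
In \emph{Symposium on Simplicity in Algorithms}, 2021. Section numbers refer to arXiv:2010.09649.

\bibitem{Muirhead}
R.~J. Muirhead.
\emph{Aspects of Multivariate Statistical Theory}.
Wiley, 1982.

\bibitem{SL}
A.~Sobczyk and M.~Luisier.
Approximate Euclidean lengths and distances beyond Johnson-Lindenstrauss.
In \emph{NeurIPS}, 2022. arXiv:2205.12307.

\bibitem{WT}
C.~Wang and A.~Townsend.
Beyond singular value gaps in randomized subspace approximation.
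arXiv:2603.01191, 2026.

\end{thebibliography}
\end{document}
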